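# Coupled Robust Procrustes: A Dimension-Free Lipschitz Rounding onto the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Kovalsky and Dym showed that one Robust Procrustes problem can be approximated within a factor of $\sqrt2$ by solving a symmetrized convex relaxation and projecting onto the orthogonal group $O(d)$. We ask whether many such problems can be rounded *together*, when they sit on the vertices of a graph and a total variation penalty ties neighbouring transformations to each other. Projection then fails: it can lose a factor of order $\sqrt d$. We prove that the relaxation is nevertheless accurate within a factor of $31$, on every graph and in every dimension. The proof replaces projection by a random linear fractional map $\Phi:\mathbb R^{d\times d}\to O(d)$, computable in $O(d^3)$ operations. This map fixes $O(d)$, controls the residual of every pair of points, and satisfies $\mathbb E\|\Phi(A)-\Phi(B)\|_F\le 31\|A-B\|_F$ for all matrices $A,B$. It follows that Lipschitz maps from an orthogonal group or a Stiefel manifold into any Banach space extend to the ambient matrix space with a loss independent of the dimension.

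## 1 Introduction

The *Robust Procrustes* problem asks for $R\in O(d)$ and $t\in\mathbb R^d$ minimizing $\sum_i\|Rp^{(i)}-q^{(i)}+t\|$, where $p^{(i)},q^{(i)}\in\mathbb R^d$ are corresponding points and $\|\cdot\|$ is the Euclidean norm. It is an outlier-resistant version of the least-squares problem solved by Schönemann [1]. Amir, Kovalsky and Dym [2] obtained a $\sqrt2$-approximation for it. They allow an arbitrary matrix $A$, charge it for both residuals $Ap-q$ and $A^Tq-p$, and project the minimizer $A=U\Sigma V^T$ to $\Pi(A)=UV^T$.

Often there are many related alignments to find: one per frame of a sequence, per patch of an articulated shape, or per region of a word embedding. Each may have too few reliable correspondences to be solved alone. Given a graph with edge weights $w_{ab}\ge0$ and a list of point pairs at each vertex $a$, we therefore consider the *Coupled Robust Procrustes* problem

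$$
\min_{R_a\in O(d),\ t_a\in\mathbb R^d}\ \mathrm E(R,t):=\sum_a\sum_i\big\|R_ap_a^{(i)}-q_a^{(i)}+t_a\big\|+\sum_{ab}w_{ab}\|R_a-R_b\|_F. \tag{1}
$$

The authors of [2] emphasize that convex penalties can be added to their relaxation, and the last sum in (1) is such a penalty. Their guarantee does not cover it. The difficulty is that $\Pi$ can send nearby matrices far apart. Since $O(d)$ is disconnected, no continuous map that fixes $O(d)$ can take its place.

Total variation for manifold-valued data has been treated by discretizing the manifold [3] and by intrinsic proximal methods [4]. The closest work in that literature is by Beinert and Bresch [5], who relax to the ambient matrix space. They prove tightness for sign-vector data with an entrywise penalty, and observe it numerically for Stiefel-valued data. Problem (1) is also a metric labeling problem in the sense of Kleinberg and Tardos [6]. Their algorithm needs an explicit list of labels and its factor grows with the length of the list, while a net of $O(d)$ has $e^{\Omega(d^2)}$ elements. The randomized roundings onto $O(d)$ of [7, 8] are designed for maximizing quadratic forms, and their guarantees do not bound a small misfit multiplicatively. We know of no earlier constant-factor approximation for (1).

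The idea of seeking a *random* map that is Lipschitz on average is well established. It underlies [6], the randomly shifted projections of Hardt and Lin [9], and the extension theorems of Lee and Naor [10]. The constants in these constructions depend on the target. For example, the Euclidean extension theorem of [10] loses the square root of the ambient dimension, which here is $d$.

We construct such a map for $O(d)$ with a universal constant. The matrix is first enlarged to an orthogonal matrix, and the added coordinates are then removed by feeding them back through a random orthogonal matrix. This feedback operation is Redheffer's star product [11]. With a Haar-distributed factor it is the standard model of a chaotic cavity with imperfect leads [12], and removing coordinates one at a time by a linear fractional map appears in Neretin's work [13]. What is new here is its use for rounding, together with the dimension-free estimates.

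Our contributions are the following.

1. We give a random rounding onto $O(d)$ that is $31$-Lipschitz in expectation and increases each symmetrized residual by at most $\sqrt5$ in root mean square.
2. We deduce a polynomial-time randomized $31$-approximation for (1), whereas projection can lose $\sqrt d/9$.
3. We obtain dimension-free Lipschitz extension and total variation denoising for $O(d)$, $SO(d)$ and all real Stiefel manifolds.
4. We show that two other natural couplings are at least as hard to approximate as Min-UnCut.

## 2 Method

We apply the relaxation of [2] with exponent $2$ at each vertex and keep the penalty. That is, we minimize $\mathrm D(A,t,s)+\mathrm{TV}(A)$ over $A_a\in\mathbb R^{d\times d}$ and $t_a,s_a\in\mathbb R^d$, where

$$
\begin{aligned}
\mathrm D(A,t,s)&=\sum_a\sum_i\sqrt{\frac{\|A_ap_a^{(i)}-q_a^{(i)}+t_a\|^2+\|A_a^Tq_a^{(i)}-p_a^{(i)}+s_a\|^2}{2}},\\
\mathrm{TV}(A)&=\sum_{ab}w_{ab}\|A_a-A_b\|_F .
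\end{aligned}\tag{2}
$$

This is a second-order cone program. Setting $A_a=R_a$ and $s_a=-R_a^Tt_a$ recovers $\mathrm E(R,t)$, so its minimum is at most the minimum $\mathrm E^*$ of (1). The rounding uses two operations.

**Enlarging.** For $A\in\mathbb R^{d\times d}$ let

$$
J=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad
W(A)=\begin{pmatrix}0&I\\I&0\end{pmatrix}(I-J)^{-1}(I+J).
$$

As $J$ is skew-symmetric, $W(A)\in O(2d)$ and $\|(I-J)^{-1}\|_{\rm op}\le1$. From $(I+J)(p,0)=(p,Ap)$ and $(I-J)(0,q)=(A^Tq,q)$ we get

$$
W(A)(p,0)-(q,0)=L_A\,(Ap-q,\ A^Tq-p),\qquad
L_A(e,f):=\begin{pmatrix}0&I\\I&0\end{pmatrix}(I-J)^{-1}(-f,e). \tag{3}
$$

The map $L_A$ is a contraction. Thus the two residuals charged by the symmetrized relaxation control the residual of $W(A)$.

**Feedback.** Let $m\ge0$, and let

$$
W=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}\in O(n+k),\qquad
\Omega=\begin{pmatrix}\Omega_{11}&\Omega_{12}\\\Omega_{21}&\Omega_{22}\end{pmatrix}\in O(k+m),
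$$

with $\delta$ and $\Omega_{11}$ of size $k\times k$. Suppose that $I-\Omega_{11}\delta$ is invertible. For each $(x,z)\in\mathbb R^n\times\mathbb R^m$, the equations

$$
(y,u)=W(x,v),\qquad (v,\tilde z)=\Omega(u,z) \tag{4}
$$

have a unique solution, in which

$$
v=X(x,z):=(I-\Omega_{11}\delta)^{-1}(\Omega_{11}\gamma x+\Omega_{12}z).
$$

Let $W\star\Omega$ be the map $(x,z)\mapsto(y,\tilde z)$. Taking squared norms in (4) and adding shows that $W\star\Omega\in O(n+m)$. We also define

$$
M(x,z)=(x,v),\qquad L(W,\Omega)=(W\star\Omega)\,M^TW^T .
$$

The matrix $L(W,\Omega)$ tracks residuals, and will be used to recover translations.

> **Algorithm 1: Feedback rounding**
>
> **Input:** $A\in\mathbb R^{d\times d}$.
>
> **Randomness:** $\Omega$ Haar-distributed on $O(d+6)$ and $\tau_1,\dots,\tau_6$ uniform on $(-1,1)$, all independent.
>
> 1. Set $S_6=W(A)\star\Omega\in O(d+6)$ and $Y=L(W(A),\Omega)L_A$. Here $n=k=d$ and $m=6$.
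> 2. For $j=6,\dots,1$: let $\delta_j$ be the bottom-right entry of $S_j$. Let $\omega_j=1$ if $\delta_j<\tau_j$, and $\omega_j=-1$ otherwise. Set $S_{j-1}=S_j\star\omega_j\in O(d+j-1)$ and $Y\leftarrow L(S_j,\omega_j)Y$. Here $k=1$ and $m=0$.
> 3. **Return** $\Phi(A)=S_0$ and $Y(A)=Y\in\mathbb R^{d\times 2d}$.

Step 1 removes all but six of the added coordinates, and keeping these six makes its derivative square-integrable. The unavoidable jumps occur in Step 2, where they have rank at most six.

> **Algorithm 2: Relax-and-round for Coupled Robust Procrustes**
>
> 1. Find a minimizer $(A^*,t^*,s^*)$ of $\mathrm D+\mathrm{TV}$.
> 2. Run Algorithm 1 on every $A_a^*$, using the **same** $\Omega,\tau_1,\dots,\tau_6$ at all vertices.
> 3. **Return** $\hat R_a=\Phi(A_a^*)$ and $\hat t_a=Y(A_a^*)(t_a^*,s_a^*)$.

The rounding takes $O(d^3)$ real arithmetic operations per vertex.

## 3 Theoretical results

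### 3.1 Approximation guarantees

One might hope that $\Pi$, although discontinuous, behaves well at minimizers of the relaxation. It does not.

**Proposition 3.1.** *For every even $d$ there is an instance on a path, with translations fixed at zero, whose relaxation has a unique minimizer $A^*$, all $A^*_a$ are invertible, and the projections $\Pi(A_a^*)$ have energy at least $\frac{\sqrt d}{9}\,\mathrm E^*>0$.*

Our main theorem shows that Algorithm 1 has no such loss.

**Theorem 3.2.** *Let $d\ge1$ and $A,B\in\mathbb R^{d\times d}$. Algorithm 1 is almost surely well defined on these inputs, and the following hold.*

*(i) For all $p,q\in\mathbb R^d$ and every fixed $\xi\in\mathbb R^{2d}$,*

$$
\Phi(A)p-q=Y(A)\,(Ap-q,\ A^Tq-p),\qquad \mathbb E\|Y(A)\xi\|^2\le\tfrac52\|\xi\|^2 .
$$

*(ii) When $A$ and $B$ are rounded with the same randomness,*

$$
\mathbb E\|\Phi(A)-\Phi(B)\|_F\le\sqrt{920}\,\|A-B\|_F .
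$$

Taking $q=Rp$ in (i) shows that $\Phi(R)=R$ for $R\in O(d)$. In particular, any orthogonal matrix that the relaxation recovers exactly is returned unchanged.

**Theorem 3.3.** *For every graph, all weights and all point pairs, the output of Algorithm 2 satisfies*

$$
\mathrm E^*\le\mathbb E\big[\mathrm E(\hat R,\hat t)\big]\le\sqrt5\,\mathrm D(A^*,t^*,s^*)+\sqrt{920}\,\mathrm{TV}(A^*)\le31\,\mathrm E^* .
$$

*The same holds for the problem without translations.*

The middle inequality holds at every point $(A,t,s)$, optimal or not. Since $1.02\sqrt{920}<31$, it suffices to solve the convex program within $2\%$. We do not claim that $31$ is the best constant.

### 3.2 Extension and denoising guarantees

Let $\mathrm{St}(k,d)\subset\mathbb R^{d\times k}$ be the set of matrices with orthonormal columns, so that $\mathrm{St}(d,d)=O(d)$. Distances below are in the Frobenius norm.

**Theorem 3.4.** *Let $\mathcal M=\mathrm{St}(k,d)$ and $C=31$, or let $\mathcal M=SO(d)$ and $C=62$.*

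*(i) Every $1$-Lipschitz map from $\mathcal M$ to a Banach space has a $C$-Lipschitz extension to the ambient matrix space, and the extension depends linearly on the map.*

*(ii) Given a weighted graph and observations $O_a\in\mathcal M$, the problem*

$$
\min_{R_a\in\mathcal M}\ \sum_a\|R_a-O_a\|_F+\sum_{ab}w_{ab}\|R_a-R_b\|_F
$$

*has a randomized polynomial-time $C$-approximation in expectation.*

Appendix A treats squared objectives and other couplings. Appendix B contains all proofs.

## A Additional theoretical results

**Squared objectives.** Consider the least-squares version of (1) without translations,

$$
\min_{R_a\in O(d)}\ \sum_a\sum_i\|R_ap_a^{(i)}-q_a^{(i)}\|^2+\sum_{ab}w_{ab}\|R_a-R_b\|_F^2. \tag{5}
$$

Its symmetrized relaxation has data terms $\frac12(\|A_ap-q\|^2+\|A_a^Tq-p\|^2)$ and the same squared penalty, so it is solved by one linear system. Its gap is unbounded even for $d=1$. On a path with $N$ edges of weight one, with the pairs $(1,1)$ and $(1,-1)$ at the two ends, (5) has value $4$ and the relaxation has value at most $4/N$. Six spare dimensions remove this obstruction for every $d$.

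**Theorem A.1.** *Pad all points with zeros. Applying Step 1 of Algorithm 1, with a common $\Omega$, to a minimizer of this relaxation gives matrices in $O(d+6)$ whose expected cost in (5) is at most $80$ times the optimum over $O(d')$, for every $d'\ge d$.*

**Other couplings.** Min-UnCut asks for a two-colouring of a graph with the fewest monochromatic edges. The preprint [14] shows that approximating it within any fixed factor is NP-hard. The following reductions, which do not use [14], explain our choice of penalty in (1).

**Proposition A.2.** *From a graph one can construct, in polynomial time, an instance of each of the following problems whose optimum is twice its Min-UnCut value:*

*(a) Problem (1) with $d=1$ and additional, separately weighted penalties $|t_a-t_b|$;*

*(b) Problem (1) with $d=2$, no translations, and edge penalties $\|R_ax_{ab}-R_bx_{ab}\|$ for given points $x_{ab}$ in place of the Frobenius penalties.*

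## B Proofs

### B.1 The rounding theorem

**Proof of Theorem 3.2.** We state three lemmas, derive the theorem from them, and prove them afterwards. The first describes what feedback does to residuals and derivatives.

**Lemma B.1.** *Let $S=W\star\Omega$.*

*(a) For $p,q\in\mathbb R^n$, $\ S(p,0)-(q,0)=L(W,\Omega)\big(W(p,0)-(q,0)\big)$.*

*(b) If $W$ varies differentiably in $O(n+k)$ and $\Omega$ is fixed, then $S^T\dot S=M^TKM$, where $K=W^T\dot W$ is skew-symmetric.*

In the next two lemmas, $W$, the vector $\xi$ and the skew-symmetric matrix $K$ are deterministic.

**Lemma B.2.** *Let $n=k=d$ and $m=6$, and let $\Omega$ be Haar-distributed. Then $W\star\Omega$ is almost surely defined, and*

$$
\mathbb E\|M^T\xi\|^2\le\tfrac52\|\xi\|^2,\qquad \mathbb E\|M^TKM\|_F^2\le10\|K\|_F^2 .
$$

**Lemma B.3.** *Let $k=1$ and $m=0$. Let $\tau$ be uniform on $(-1,1)$, and let $\Omega=\omega$ equal $1$ if $\delta<\tau$ and $-1$ otherwise. Then $W\star\omega$ is defined, $\|M\|_{\rm op}\le1+(1-|\tau|)^{-1}$, and*

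$$
\mathbb E\|M^T\xi\|^2\le\|\xi\|^2,\qquad \mathbb E\|M^TKM\|_F^2+2\dot\delta^2\le\|K\|_F^2,
$$

*where $\dot\delta$ denotes the bottom-right entry of $WK$.*

*Part (i).* The identity follows from (3) and seven applications of Lemma B.1(a). For the bound, note that $\|L(W,\Omega)\xi\|=\|M^TW^T\xi\|$ and that $L_A$ is a contraction. Apply Lemma B.2, and then Lemma B.3 six times, each time conditioning on the randomness already used.

*Part (ii).* Run the algorithm on $A(\lambda)=(1-\lambda)A+\lambda B$ for $\lambda\in[0,1]$. Dots denote derivatives in $\lambda$. We bound the length of the path $S_0(\lambda)$, jumps included.

We begin with the structure of this path. Let $\delta(\lambda)$ be the lower-right block of $W(A(\lambda))$. The function $\det(I-\Omega_{11}\delta(\lambda))$ is rational in $\lambda$, and almost surely nonzero at $0$ and $1$. Hence $S_6(\lambda)$ is rational in $\lambda$ and orthogonal outside a finite set. Being bounded, it extends to a smooth path in $O(d+6)$.

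Put $B_6=\emptyset$. Suppose that $S_j$ is rational on each component of $[0,1]\setminus B_j$, where $B_j\subset(0,1)$ is finite. Let

$$
N_j=\{\lambda\in[0,1]\setminus B_j:\ \delta_j(\lambda)=\tau_j\},\qquad B_{j-1}=B_j\cup N_j .
$$

The function $\delta_j$ is independent of $\tau_j$, takes values in $[-1,1]$, and consists of finitely many pieces that are constant or strictly monotone. Almost surely $\tau_j$ avoids the values on the constant pieces and at the endpoints of all pieces. A strictly monotone piece meets $\tau_j$ with probability equal to half the length of its image. So $N_j$ is almost surely a finite subset of $(0,1)$, and

$$
\mathbb E|N_j|=\frac12\,\mathbb E\int_0^1|\dot\delta_j|\,d\lambda. \tag{6}
$$

On each component of $[0,1]\setminus B_{j-1}$ the sign $\omega_j$ is constant. Thus $S_{j-1}$ is rational there, and the induction continues.

Next we bound the jump of $S_0$ at a point $\lambda_0\in N_j$. Let $H$ be the space of $p\in\mathbb R^d$ for which the last $j$ coordinates of $S_j(\lambda_0)(p,0)$ vanish. It has codimension at most $j$. For $p\in H$ write $S_j(\lambda_0)(p,0)=(q,0)$. Lemma B.1(a) and the operator norm bound of Lemma B.3 give

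$$
\|S_0(\lambda)p-q\|\le\prod_{l=1}^j\Big(1+\frac1{1-|\tau_l|}\Big)\,\|S_j(\lambda)(p,0)-(q,0)\| .
$$

The right side tends to zero as $\lambda\to\lambda_0$, because $S_j$ is continuous at $\lambda_0$. So the two one-sided limits of $S_0$ are orthogonal matrices that agree on $H$. Their difference has rank at most $j$ and operator norm at most $2$, hence Frobenius norm at most $2\sqrt j$. Together with (6), this gives

$$
\mathbb E\|\Phi(A)-\Phi(B)\|_F\le\int_0^1\mathbb E\Big[\|\dot S_0\|_F+\sum_{j=1}^6\sqrt j\,|\dot\delta_j|\Big]d\lambda. \tag{7}
$$

It remains to bound the integrand. Fix $\lambda$. Almost surely the feedback in Step 1 is defined near $\lambda$, and all six signs are constant near $\lambda$. The derivative of $(I-J)^{-1}(I+J)=2(I-J)^{-1}-I$ is $2(I-J)^{-1}\dot J(I-J)^{-1}$, so

$$
\|\dot W\|_F^2\le4\|\dot J\|_F^2=8\|A-B\|_F^2.
$$

By Lemmas B.1(b) and B.2,

$$
\mathbb E\|\dot S_6\|_F^2\le80\|A-B\|_F^2. \tag{8}
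$$

Lemmas B.1(b) and B.3, applied conditionally on $\Omega,\tau_6,\dots,\tau_{j+1}$, give

$$
\mathbb E\|\dot S_{j-1}\|_F^2+2\,\mathbb E\,\dot\delta_j^2\le\mathbb E\|\dot S_j\|_F^2 .
$$

Summing over $j$ yields $\mathbb E\big[\|\dot S_0\|_F^2+2\sum_j\dot\delta_j^2\big]\le80\|A-B\|_F^2$. By Cauchy–Schwarz, the integrand in (7) is at most

$$
\Big(1+\sum_{j=1}^6\frac j2\Big)^{1/2}\sqrt{80}\,\|A-B\|_F=\sqrt{920}\,\|A-B\|_F .
$$

This proves (ii). We turn to the lemmas.

**Proof of Lemma B.1.** Take any solution of (4). Then $S(x,z)=(y,\tilde z)$ and $WM(x,z)=(y,u)$. The inner product of $S(x,z)$ with the left side of (a) is $\langle x,p\rangle-\langle y,q\rangle$. Its inner product with the right side is

$$
\big\langle WM(x,z),\,W(p,0)-(q,0)\big\rangle=\langle x,p\rangle-\langle y,q\rangle .
$$

Since $S$ is onto, (a) follows.

For (b), take also a solution of (4) for a second matrix $W'$ and the same $\Omega$, marked by primes. Then

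$$
\langle y,y'\rangle+\langle u,u'\rangle=\langle(x,v),W^TW'(x',v')\rangle,\qquad
\langle v,v'\rangle+\langle\tilde z,\tilde z'\rangle=\langle u,u'\rangle+\langle z,z'\rangle .
$$

Adding these and rearranging gives $S^TS'-I=M^T(W^TW'-I)M'$. Differentiate at $W'=W$. $\square$

**Proof of Lemma B.2.** Let $\delta=UDV^T$ be a singular value decomposition, with $D=\operatorname{diag}(D_1,\dots,D_d)$ and $0\le D_j\le1$. Let $T=\Omega_{11}\delta$. Then $V^TTV=(V^T\Omega_{11}U)D$, which has the same law as $\Omega_{11}D$.

For $F\subseteq\{1,\dots,d\}$, let $D_F$ be the corresponding principal submatrix of $D$. The polynomial $\det(I-\Omega_{FF}D_F)$ equals $1$ when $\Omega$ is a signed cyclic shift of all $d+6$ coordinates, since $\Omega_{FF}D_F$ is then nilpotent. Both components of $O(d+6)$ contain such a shift. By analyticity these determinants are almost surely nonzero. In particular $I-T$ is almost surely invertible.

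Let $G=XX^T$. From $\gamma\gamma^T=I-\delta\delta^T$ and $\Omega_{12}\Omega_{12}^T=I-\Omega_{11}\Omega_{11}^T$ we obtain

$$
G=(I-T)^{-1}(I-TT^T)(I-T)^{-T}=(I-T)^{-1}+(I-T)^{-T}-I. \tag{9}
$$

We claim that for every $f\in\mathbb R^d$ and every skew-symmetric $Q\in\mathbb R^{d\times d}$,

$$
\mathbb E\|X^Tf\|^2=\mathbb E\,f^TGf\le\tfrac32\|f\|^2,\qquad
\mathbb E\|X^TQX\|_F^2=\mathbb E\operatorname{tr}(Q^TGQG)\le6\|Q\|_F^2. \tag{10}
$$

After conjugating by $V$, we may assume that $T=\Omega_{11}D$.

*Diagonal entries of $G$.* Fix $j\le d$. Let $F=\{1,\dots,d\}\setminus\{j\}$ and $H=\{j,d+1,\dots,d+6\}$, and consider the $7\times7$ matrix

$$
Z=\Omega_{HH}+\Omega_{HF}D_F(I-\Omega_{FF}D_F)^{-1}\Omega_{FH}.
$$

Eliminating $v_F$ from $v=e_j+Tv$ gives $v_j=1+D_jZ_{jj}v_j$. By (9), therefore,

$$
G_{jj}=2v_j-1=h(D_jZ_{jj}),\qquad h(x)=\frac{1+x}{1-x}.
$$

The matrix $Z$ is a contraction. Indeed, for $z\in\mathbb R^H$ and $u=(I-\Omega_{FF}D_F)^{-1}\Omega_{FH}z$, we have $\Omega(D_Fu,z)=(u,Zz)$ in the coordinates $(F,H)$, and $\|D_Fu\|\le\|u\|$.

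Multiplying the rows of $\Omega$ indexed by $H$ on the left by a fixed $O\in O(7)$ preserves the law of $\Omega$ and replaces $Z$ by $OZ$. So $Ze_j$ is a rotation-invariant random vector in the unit ball of $\mathbb R^7$. Consequently $D_jZ_{jj}$ has the law of $\rho\zeta$, where $\rho\in[0,1]$ is independent of $\zeta$, and $\zeta$ is a coordinate of a uniform point of $S^6$. The density of $\zeta$ is $\frac{15}{16}(1-x^2)^2$.

Both $h$ and $h^2$ have nonnegative Taylor coefficients, so their even parts increase with $|x|$. Since $\zeta$ is symmetric, replacing $\rho$ by $1$ can only increase the expectations below:

$$
\mathbb E\,G_{jj}\le\frac{15}{16}\int_{-1}^1(1+x)^3(1-x)\,dx=\frac32,\qquad
\mathbb E\,G_{jj}^2\le\frac{15}{16}\int_{-1}^1(1+x)^4\,dx=6. \tag{11}
$$

*Off-diagonal entries.* Since $G$ is positive semidefinite, (11) shows that all its entries are square-integrable. A diagonal sign matrix $\Lambda$ commutes with $D$, so $\Lambda G\Lambda$ has the same law as $G$. Hence $\mathbb E\,G$ is diagonal, which gives the first bound in (10). For the second, expand

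$$
\operatorname{tr}(Q^TGQG)=\sum_{i,j,k,l}Q_{ij}Q_{kl}G_{ik}G_{jl}.
$$

The diagonal of $Q$ vanishes, so only terms with $i\ne j$ and $k\ne l$ occur. By sign symmetry, such a term has mean zero unless $\{k,l\}=\{i,j\}$. Thus, by Cauchy–Schwarz and (11),

$$
\mathbb E\operatorname{tr}(Q^TGQG)=\sum_{i\ne j}Q_{ij}^2\,\mathbb E\big[G_{ii}G_{jj}-G_{ij}^2\big]\le6\|Q\|_F^2 .
$$

This proves (10).

*Conclusion.* Write $M=\binom{P}{X}$ with $P=(I\ \ 0)$. For $\xi=(e,f)$, Minkowski's inequality and (10) give

$$
\big(\mathbb E\|M^T\xi\|^2\big)^{1/2}\le\|e\|+\sqrt{3/2}\,\|f\|\le\sqrt{5/2}\,\|\xi\|.
$$

For $K=\begin{pmatrix}K_1&K_0\\-K_0^T&K_2\end{pmatrix}$ we have

$$
M^TKM=P^TK_1P+P^TK_0X-X^TK_0^TP+X^TK_2X.
$$

Apply the first bound of (10) to the rows of $K_0$, and the second to $K_2$. This gives

$$
\big(\mathbb E\|M^TKM\|_F^2\big)^{1/2}\le\|K_1\|_F+\sqrt3\cdot\sqrt2\,\|K_0\|_F+\sqrt6\,\|K_2\|_F\le\sqrt{10}\,\|K\|_F. \qquad\square
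$$

**Proof of Lemma B.3.** The choice of $\omega$ ensures that $1-\omega\delta\ge1-|\tau|>0$. So the feedback is defined and $X=\omega\gamma/(1-\omega\delta)$, where the row vector $\gamma$ has squared norm $1-\delta^2$. The bound on $\|M\|_{\rm op}$ follows.

Write $\xi=(e,f)$ and $K=\begin{pmatrix}K_1&b\\-b^T&0\end{pmatrix}$, so that $\dot\delta=\gamma b$. If $|\delta|=1$, then $X=0$ and $\dot\delta=0$, and both inequalities are immediate. Otherwise put $c=\gamma^T/\|\gamma\|$. Then $X=\kappa c^T$ with

$$
\kappa=\frac{\omega\sqrt{1-\delta^2}}{1-\omega\delta}.
$$

Each value $\omega=\pm1$ has probability $(1-\omega\delta)/2$, so $\mathbb E\kappa=0$ and $\mathbb E\kappa^2=1$. From $M^T\xi=e+\kappa fc$ we get $\mathbb E\|M^T\xi\|^2=\|\xi\|^2$. From $M^TKM=K_1+\kappa(bc^T-cb^T)$ we get

$$
\mathbb E\|M^TKM\|_F^2=\|K_1\|_F^2+2\|b\|^2-2\langle b,c\rangle^2=\|K\|_F^2-2\langle b,c\rangle^2 .
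$$

Finally, $\dot\delta^2=(1-\delta^2)\langle b,c\rangle^2\le\langle b,c\rangle^2$. $\square$

With the three lemmas established, Theorem 3.2 is proved. $\blacksquare$

### B.2 Approximation, extension and denoising

**Proof of Theorem 3.3.** By Theorem 3.2(i), each pair $(p,q)$ at a vertex $a$ satisfies

$$
\hat R_ap-q+\hat t_a=Y(A_a^*)\big(A_a^*p-q+t_a^*,\ A_a^{*T}q-p+s_a^*\big).
$$

The vector to which $Y(A_a^*)$ is applied is deterministic. So the expected norm of the left side is at most $\sqrt5$ times the corresponding term of $\mathrm D$. By Theorem 3.2(ii), each edge term grows in expectation by a factor of at most $\sqrt{920}$. Sum these bounds and use $\mathrm D+\mathrm{TV}\le\mathrm E^*$ at the minimizer. Without translations take $t=s=0$, which gives $\hat t=0$. $\blacksquare$

**Proof of Theorem 3.4.** We construct a random map $\Psi$ into $\mathcal M$ that fixes each point of $\mathcal M$ almost surely and satisfies $\mathbb E\|\Psi(A)-\Psi(B)\|_F\le C\|A-B\|_F$.

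For $\mathrm{St}(k,d)$, pad $A\in\mathbb R^{d\times k}$ with zero columns to a square matrix $\tilde A$, and let $\Psi(A)$ be the first $k$ columns of $\Phi(\tilde A)$. The Lipschitz bound is inherited from $\Phi$. If $A$ has orthonormal columns $a_l$, then $\tilde Ae_l=a_l$ and $\tilde A^Ta_l=e_l$. Theorem 3.2(i) then gives $\Psi(A)=A$.

For $SO(d)$, compose $\Phi$ with $R\mapsto R\operatorname{diag}(1,\dots,1,\det R)$. This map fixes $SO(d)$, and moves the other component isometrically, each point by distance $2$. The components are at distance at least $2$, since an orthogonal matrix of determinant $-1$ has eigenvalue $-1$. So the map is $2$-Lipschitz.

For (i), extend $f$ by $\tilde f(A)=\mathbb E f(\Psi(A))$. For (ii), minimize the same objective over arbitrary matrices, and apply one sample of $\Psi$ at all vertices. Since $\Psi(O_a)=O_a$, each term grows in expectation by a factor of at most $C$. $\blacksquare$

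**Proof of Theorem A.1.** By (3) and Lemmas B.1(a) and B.2,

$$
\mathbb E\|S_6(p,0)-(q,0)\|^2\le5\cdot\tfrac12\big(\|Ap-q\|^2+\|A^Tq-p\|^2\big).
$$

The path $S_6(\lambda)$ in the proof of Theorem 3.2 has no jumps. By (8) and Cauchy–Schwarz, $\mathbb E\|S_6(1)-S_6(0)\|_F^2\le80\|A-B\|_F^2$. So the expected cost is at most $80$ times the relaxed minimum.

That minimum is at most the optimum over $O(d')$. Indeed, passing from $R_a\in O(d')$ to its upper-left $d\times d$ block increases neither of the two residuals, nor any edge term. $\blacksquare$

### B.3 Limitations

**Proof of Proposition 3.1.** Let $d=2k$ and identify $\mathbb R^d$ with $\mathbb C^k$. Put $\varepsilon_j=2^{-j}$, and let $R\in O(d)$ multiply the $j$-th coordinate by $-(1-\mathrm i\varepsilon_j)/(1+\mathrm i\varepsilon_j)$. The invertible matrix $A(\lambda)=(1-\lambda)I+\lambda R$ multiplies that coordinate by

$$
\frac{1-2\lambda+\mathrm i\varepsilon_j}{1+\mathrm i\varepsilon_j}.
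$$

Take a path on the vertices $0,\dots,k+1$ with unit weights. Set $A_a^*=A\big((1-2^{-a})/2\big)$ for $0\le a\le k$, and $A^*_{k+1}=R$. We choose the data so that $A^*$ is the unique relaxed minimizer.

Give vertex $0$ the pairs $(2e_l,2e_l)$ and vertex $k+1$ the pairs $(2e_l,2Re_l)$, for $l=1,\dots,d$. Their relaxed costs are at least $2\|A_0-I\|_F$ and $2\|A_{k+1}-R\|_F$. Together with $\mathrm{TV}(A)$, they therefore contribute at least

$$
\|I-R\|_F+\|A_0-I\|_F+\|A_{k+1}-R\|_F .
$$

This part of the objective is minimized by $A^*$, and all its minimizers have $A_0=I$ and $A_{k+1}=R$.

Now let $1\le a\le k$ and $\eta>0$. For each of the $d$ triples $(\sigma,u,v)$ in a singular value decomposition of $A_a^*$, give vertex $a$ the pairs $(\eta v,0)$ and $(\eta cv,\eta cu)$, where $c=\sigma/\sqrt{2(1+\sigma^2)}$. For a matrix $B$ with $x=u^TBv$, their relaxed cost is at least

$$
\eta\Big(\sqrt{(1+x^2)/2}+c(1-x)\Big),
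$$

and equality requires $Bv=xu$. This strictly convex function of $x$ is minimized at $x=\sigma$. Equality holds for $B=A_a^*$, since $\sigma<1$. So $A_a^*$ is the only minimizer of the data term at $a$, and $A^*$ is the only minimizer of the relaxation.

Between vertices $j-1$ and $j$, for $1\le j\le k$, the $j$-th block of $\Pi(A_a^*)$ turns by the angle $\varphi=\arctan1-\arctan\frac12$, and $\sin\varphi=1/\sqrt{10}$. This edge costs at least $\sqrt2\sin\varphi=1/\sqrt5$. The projected solution therefore costs at least $d/(2\sqrt5)$.

On the other hand, assigning $I$ to vertices $0,\dots,k$ and $R$ to the last vertex costs at most $2\sqrt d+O_d(\eta)$. Since $4\sqrt5<9$, the ratio exceeds $\sqrt d/9$ for small $\eta$. $\blacksquare$

**Proof of Proposition A.2.** Let the graph have $m$ edges, oriented arbitrarily. Twice its Min-UnCut value is the minimum of $\sum_{jk}|\sigma_j+\sigma_k|$ over signs $\sigma_j=\pm1$, where the sum runs over the edges.

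(a) For each graph vertex $j$, create a vertex $j$ with $m$ copies of the pair $(1,0)$ and a vertex $j'$ with $m$ copies of $(-1,0)$. Add the penalty $m|R_j-R_{j'}|$, and for each edge $jk$ add $|t_j-t_{k'}|$. The choice $R_j=R_{j'}=t_{j'}=-t_j=\sigma_j$ costs $\sum_{jk}|\sigma_j+\sigma_k|$. Conversely,

$$
|R_j+R_k|\le|R_j+t_j|+|t_j-t_{k'}|+|t_{k'}-R_{k'}|+|R_{k'}-R_k|,
$$

so every solution costs at least $\sum_{jk}|R_j+R_k|$.

(b) Let $x^\perp$ denote $x$ rotated by a right angle. For nonzero $x,y$ of equal length, a *test* $(R;x,y)$ is a new vertex $R'$ with the pair $(x^\perp,y^\perp)$, joined to $R$ by the penalty $\|Rx-R'x\|$. Since $R'x^\perp=\pm(R'x)^\perp$, the test costs at least $\min_\pm\|Rx\pm y\|$. It can be made to cost zero when $Rx=\pm y$.

Let $u=e_1+e_2$ and $Z=\operatorname{diag}(-1,1)$. For each graph vertex $j$, build a gadget with two vertices $R_j,T_j$, the penalty $\|R_je_2-T_je_2\|$, and the tests

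$$
(R_j;e_2,e_2),\quad(R_j;u,u),\quad(T_j;e_2,e_2),\quad(T_j;u,Zu).
$$

It can cost zero when $(R_j,T_j)=\pm(I,Z)$. Conversely, if it costs $\varepsilon_j$, then for some sign $\sigma_j$,

$$
\|R_je_1-\sigma_je_1\|\le6\varepsilon_j,\qquad\|T_je_1+\sigma_je_1\|\le6\varepsilon_j. \tag{12}
$$

This is trivial when $\varepsilon_j\ge\frac13$. Otherwise, $R_je_2$ and $R_ju$ are within $\varepsilon_j$ of $\sigma_je_2$ and $\sigma'u$, for some signs $\sigma_j,\sigma'$. Their inner product is $1$, so $|1-\sigma_j\sigma'|\le(1+\sqrt2)\varepsilon_j<2$, and $\sigma'=\sigma_j$. Subtracting gives the first bound in (12). The same argument applies to $ZT_j$, and the penalty at $e_2$ forces its sign to be $\sigma_j$ too. This gives the second bound.

Scale all points in the gadgets by $6m$, and for each edge $jk$ add the penalty $\|R_je_1-T_ke_1\|$. By (12), this penalty is at least $|\sigma_j+\sigma_k|-6\varepsilon_j-6\varepsilon_k$. The gadgets cost $6m\sum_j\varepsilon_j$, so the total is at least $\sum_{jk}|\sigma_j+\sigma_k|$. The choice $(R_j,T_j)=\sigma_j(I,Z)$ attains this value. $\blacksquare$
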